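# Convergence of Newton and multi-point Chebyshev-Halley methods for semilinear elliptic equations with rough nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study iterative methods for the Dirichlet problem $-\Delta x=f(x)+g$ on a smooth bounded domain in $\mathbb R^d$, written as a Hammerstein equation, near a solution at which the linearized problem is invertible. For an arbitrary Lipschitz function $f$, semismooth or not, we prove a semilocal convergence theorem for Newton's method. If $g$ is real-analytic, the method converges locally and superlinearly at every such solution that is not constant. The $R$-order is at least $3/2$ if the Hessian of the solution is nonzero at all critical points, and at least $2$ if it has rank at least two there. The reason is that, up to logarithms, the integral operator then has half a derivative or a whole derivative more than $f$ at the solution. Under the same two hypotheses, with $f''$ merely bounded, the Chebyshev-Halley methods have $R$-order at least $5/2$ and $3$. The multi-point methods of Wang and Kou have $R$-order at least $4$ and $5$, where their theorem gives $3$. None of these six values can be increased in general.

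**Keywords** Newton's method · Chebyshev-Halley method · Semilocal convergence · $R$-order of convergence · Lipschitz nonlinearity · Hammerstein equation

**Mathematics Subject Classifications (2020)** 65J15 · 49M15 · 47H30 · 35J61

## 1 Introduction

We consider the Hammerstein equation

$$F(x):=x-b-K[f(x)]=0,\qquad (K\phi)(t)=\int_D G(t,t')\phi(t')\,dt'. \tag{1}$$

Here $D\subset\mathbb R^d$, $d\ge1$, is a smooth bounded connected domain and $G$ is the Dirichlet Green function of $-\Delta$. Throughout, $b\in C^{2,\alpha}(\overline D)$ for some $\alpha\in(0,1)$, and $f:\mathbb R\to\mathbb R$ is locally Lipschitz. Equation (1) is the problem $-\Delta x=f(x)+g$ in $D$, $x=b$ on $\partial D$, with $g=-\Delta b$.

Write $\Gamma_n=F'(x_n)^{-1}$ and $w_n=\Gamma_nF(x_n)$. Newton's method $x_{n+1}=x_n-w_n$ converges quadratically near a solution with invertible derivative when $F'$ is Lipschitz [1]. The Chebyshev-Halley methods

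$$x_{n+1}=x_n-\Big[I+\tfrac12L_n(I-\vartheta L_n)^{-1}\Big]w_n,\qquad L_n=\Gamma_nF''(x_n)w_n, \tag{2}$$

have order three for smooth operators. Wang and Kou [2] studied the multi-point methods

$$\begin{cases}
z_n=x_n-\big[I+\frac12L_n+L_n^2Q(L_n)\big]w_n,\\[2pt]
x_{n+1}=z_n-\big[I+L_n+L_n^2+\frac12\Gamma_nF''(u_n)L_nw_n+\delta L_n^3\big]\Gamma_nF(z_n),
\end{cases} \tag{3}$$

where now $u_n=x_n-\frac12w_n$ and $L_n=\Gamma_nF''(u_n)w_n$. The numbers $\vartheta,\delta$ are parameters. We assume that the linear operators $Q(L)$ on $C(\overline D)$ are uniformly bounded for small $L$.

When $F'''$ is Hölder continuous with exponent $q$, the methods (3) have $R$-order at least $5+q$ [2]. To cover equations with a rough $f$, Gutiérrez and Hernández [3] and Wang and Kou [2] proved convergence of (2) and (3), respectively, from bounds on $\Gamma_0$, $w_0$ and $F''$ alone. These relaxed conditions give only the orders $2$ and $3$. It is natural to ask whether the speed is really lost on the equations for which the conditions were designed.

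For Newton's method the corresponding relaxed condition is that $f'$ be bounded. Then convergence itself is in doubt, since Kummer [4] found a Lipschitz function of one variable for which the method fails to converge locally. The usual remedy is to assume semismoothness [5–9]. For superposition operators, Ulbrich [7] and Schiela [8] obtained rates from the measure of the set where the solution is close to a kink of $f$. This is the closest earlier work known to us. Other recent analyses of semilinear problems, such as [10], assume a smooth nonlinearity. None of these results applies to

$$f(y)=1-\int_0^y\mathbf 1_A(y')\,dy', \tag{4}$$

where the Borel set $A$ and its complement both meet every interval in positive measure. This function is semismooth at no point.

In this paper we show that equation (1) is smoother than its nonlinearity. For $r\ge1$ we use the following condition.

$(S_r)$ If $r$ is not an integer, $f^{(\lfloor r\rfloor)}$ is locally Hölder continuous with exponent $r-\lfloor r\rfloor$. If $r$ is an integer, $f^{(r-1)}$ is locally Lipschitz, and $f^{(r)}$ denotes any locally bounded Borel function equal to its derivative almost everywhere.

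For $2\le j\le r$ we put

$$F'(x)v=v-K[f'(x)v],\qquad F^{(j)}(x)v_1\cdots v_j=-K[f^{(j)}(x)v_1\cdots v_j].$$

These are the Fréchet derivatives when the derivatives of $f$ involved are continuous. A solution $x^*$ is called *regular* if $-\Delta-f'(x^*)$ has trivial Dirichlet kernel. For a function in $C^2(\overline D)$ we consider three conditions.

(C0) Its critical points form a set of measure zero.

(C1) Its Hessian is nonzero at every critical point in $\overline D$.

(C2) Its Hessian has rank at least two at every critical point in $\overline D$.

Every Morse function satisfies (C1), and also (C2) if $d\ge2$. We shall see that (C0) holds for every nonconstant solution when $g$ is real-analytic, for instance when $g=0$.

At a regular solution satisfying (C0), we prove that Newton's method converges locally and superlinearly for every Lipschitz $f$. At a regular solution satisfying (C1) or (C2), we obtain the following $R$-orders.

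| Method | Bounded derivative | General operators | Under (C1) | Under (C2) |
|---|---|---|---|---|
| Newton | $f'$ | may not converge | $3/2$ | $2$ |
| (2) | $f''$ | $2$ | $5/2$ | $3$ |
| (3) | $f''$ | $3$ | $4$ | $5$ |

The values under (C1) are sharp for $d=1$, and those under (C2) are sharp for every $d\ge2$. All of them follow from one Taylor expansion of $F$ at $x^*$ (Theorem 1), which is valid for every $r\ge1$. The results concern the iterations in function space, with exact integrals.

Several ingredients come from elsewhere. The integration by parts in Lemma 4 is that of the method of stationary phase [11]. Smoothing of a rough function by averaging along a path is the theme of [12]. Our norm and inequality (7) are analytic versions of the BMO norm of a martingale and its standard estimate [13]. The qualitative content of Lemma 5 is related to the continuity theorem of Marcus and Mizel [14].

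## 2 Preliminary results

We write $\lesssim$ for an inequality up to a constant. We write $\widetilde O(\tau^p)$ for a quantity of norm at most $C\tau^p(1+|\log\tau|)^c$, with constants $C,c$.

We use the following standard facts [15, 16]. The function $G$ is positive and symmetric. It is bounded if $d=1$, and

$$G(t,t')\lesssim|t-t'|^{2-d}\big(1+\big|\log|t-t'|\big|\big)\quad(d\ge2),\qquad |\nabla_{t'}G(t,t')|\lesssim|t-t'|^{1-d}\quad(d\ge1). \tag{5}$$

For $d<q<\infty$, the operator $K$ maps $L^q$ boundedly onto $W^{2,q}\cap W_0^{1,q}$, and hence compactly into $C^1(\overline D)$. By Schauder's estimates, continuous solutions of (1) belong to $C^2(\overline D)$.

If $x\in H^1_{\rm loc}$, then $\nabla x=0$ almost everywhere on the preimage of any null set. If moreover $\varphi$ is Lipschitz, then $\nabla(\varphi(x))=\varphi'(x)\nabla x$ almost everywhere, for any Borel version of $\varphi'$ [17, 18].

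Define

$$[v]=\sup_{t\in D}\Big(\int_DG(t,t')|\nabla v(t')|^2dt'\Big)^{1/2},\qquad \|v\|=\|v\|_\infty+[v], \tag{6}$$

and let $E$ be the space of $v\in C(\overline D)\cap H^1_{\rm loc}(D)$ with $\|v\|<\infty$. Thus $C^1(\overline D)\subset E\subset C(\overline D)$ continuously. Norms without a subscript, including operator norms, refer to $E$.

**Lemma 1** *The space $E$ is a Banach algebra. At a regular solution, $F'(x^*)$ is invertible on $E$ and on $C(\overline D)$. If $\phi\in L^\infty$ and $v=K\phi$, then*

$$[v]^2\le\|K[v\phi]\|_\infty. \tag{7}$$

*Proof* A Cauchy sequence in $E$ converges uniformly and in $H^1_{\rm loc}$, and then in $E$ by Fatou's lemma. The inequality $[vw]\le\|v\|_\infty[w]+[v]\|w\|_\infty$ gives $\|vw\|\le\|v\|\|w\|$. On both spaces $F'(x^*)$ is an injective compact perturbation of the identity, so it is invertible. Finally, $-\Delta(v^2)=2v\phi-2|\nabla v|^2$ and $v^2$ vanishes on $\partial D$. Hence $K[|\nabla v|^2]=K[v\phi]-\frac12v^2$. □

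For $\bar x\in C^2(\overline D)$ and $0<\tau\le1$, define

$$\omega=\frac1{|\nabla\bar x|^2+\tau},\qquad m_{\bar x}(\tau)=\tau\sup_{t\in D}\int_D\Big(G(t,t')\,\omega(t')+|\nabla_{t'}G(t,t')|\,\omega(t')^{1/2}\Big)dt'.$$

The function $m_{\bar x}$ is nondecreasing, and $m_{\bar x}(\tau)\ge c\tau$ with $c>0$ depending only on $D$ and $\|\nabla\bar x\|_\infty$.

**Lemma 2** (a) *If $\bar x$ satisfies* (C0), *then $m_{\bar x}(\tau)\to0$ as $\tau\to0$.*

(b) *If $\bar x$ satisfies* (C$\nu$), *where $\nu\in\{1,2\}$, then $m_{\bar x}(\tau)=\widetilde O(\tau^{\nu/2})$.*

*Proof* (a) We have $0\le\tau\omega\le1$ and $\tau\omega\to0$ almost everywhere. By (5), $G(t,\cdot)$ is bounded in some $L^p$ with $p>1$, uniformly in $t$. So the first term tends to zero by Hölder's inequality and dominated convergence. The second term is $O(\tau^{1/2})$.

(b) Extend $\bar x$ to a $C^2$ function on $\mathbb R^d$. Near a critical point, $\nu$ components of $\nabla\bar x$ and $d-\nu$ of the coordinates form a $C^1$ chart. Cover the critical set by finitely many such charts. Outside them $|\nabla\bar x|$ is bounded below. It follows that for every ball $B$ of radius $R\lesssim1$,

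$$\big|\{t'\in B\cap D:|\nabla\bar x(t')|\le y\}\big|\lesssim y^\nu R^{d-\nu},\qquad y>0.$$

Summing over the levels $y=2^i\sqrt\tau$, and then using the Cauchy-Schwarz inequality, we get

$$\int_{B\cap D}\omega=R^{d-\nu}\,\widetilde O(\tau^{\nu/2-1}),\qquad \int_{B\cap D}\omega^{1/2}=R^{d-\nu/2}\,\widetilde O(\tau^{\nu/2-1}).$$

Split the region $|t'-t|\ge\tau$ into $O(1+|\log\tau|)$ dyadic shells. On a shell of radius $R$ we have $G\lesssim R^{\nu-d}(1+|\log\tau|)$ and $|\nabla G|\lesssim R^{\nu/2-d}$. So the shells contribute $\widetilde O(\tau^{\nu/2-1})$ to the integral defining $m_{\bar x}$. The region $|t'-t|<\tau$ contributes $O(1)$, because $\omega\le1/\tau$. □

**Lemma 3** *If $g$ is real-analytic in $D$, every nonconstant solution of* (1) *satisfies* (C0).

*Proof* Suppose that $Z=\{\nabla x^*=0\}$ has positive measure. The Hessian of $x^*$ vanishes almost everywhere on $Z$. Hence so does the locally Lipschitz function $-\Delta x^*=f(x^*)+g$, and so does its gradient $f'(x^*)\nabla x^*+\nabla g$. Thus $\nabla g=0$ on a set of positive measure, and $g$ is constant.

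Each $v=\partial_ix^*$ now solves $-\Delta v=f'(x^*)v$ and vanishes on $Z$. A solution of $-\Delta v=Vv$ with bounded $V$ that vanishes on a set of positive measure has a zero of infinite order [19], and therefore vanishes identically [20]. (For $d\le2$ one may add dummy variables.) So $x^*$ is constant. □

## 3 Estimates for the derivatives of the operator

The next lemma is the basic estimate. It says that $K[\varphi'(x)\,\cdot\,]$ is small when $\varphi$ is small, even if $\varphi'$ is not.

**Lemma 4** *Let $\bar x\in C^2(\overline D)$, $0<\tau\le1$, and $x=\bar x+e$ with $\|e\|\le\tau$. Let $\varphi$ be Lipschitz, with a Borel version $\varphi'$ of its derivative, and suppose that $|\varphi'|\le a$ and $|\varphi|\le a\tau$ everywhere. Then*

$$\|K[\varphi'(x)w]\|\le C\,a\,m_{\bar x}(\tau)\,\|w\|,\qquad w\in E,$$

*where $C$ depends only on $D$ and $\|\bar x\|_{C^2}$.*

*Proof* Put $V=\omega\nabla\bar x$. Then $|V|\le\omega^{1/2}$, $|\operatorname{div}V|\lesssim\omega$ and $V\cdot\nabla\bar x=1-\tau\omega$. The chain rule gives

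$$\varphi'(x)=V\cdot\nabla(\varphi(x))+\varphi'(x)\,(\tau\omega-V\cdot\nabla e)\quad\text{a.e.}$$

Fix $t\in D$ and let $\psi=G(t,\cdot)$. Multiplying by $\psi w$ and integrating by parts, we obtain

$$K[\varphi'(x)w](t)=-\int\varphi(x)\big(wV\cdot\nabla\psi+\psi V\cdot\nabla w+\psi w\operatorname{div}V\big)+\int\psi w\,\varphi'(x)(\tau\omega-V\cdot\nabla e).$$

To justify this, first replace $\psi$ by $\min\{(\psi-1/i)_+,i\}$, which is Lipschitz with compact support in $D$. Then let $i\to\infty$. Dominated convergence applies because $|\nabla\psi|$, $\psi|\nabla w|$ and $\psi|\nabla x|$ are integrable.

Write $m=m_{\bar x}(\tau)$. For $v\in E$, the Cauchy-Schwarz inequality and $m\gtrsim\tau$ give

$$\int\psi|V||\nabla v|\le(m/\tau)^{1/2}[v]\lesssim(m/\tau)[v].$$

We apply this to $v=w$ and $v=e$, and bound the other three terms by the definition of $m$. Since $|\varphi|\le a\tau$ and $[e]\le\tau$, we get

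$$\|K[\varphi'(x)w]\|_\infty\lesssim a\,m\,\|w\|\qquad\text{for all }w\in E. \tag{8}$$

Now let $v=K[\varphi'(x)w]\in E$. By (7), and by (8) with $vw$ in place of $w$,

$$[v]^2\le\|K[\varphi'(x)vw]\|_\infty\lesssim a\,m\,\|v\|\|w\|.$$

By (8), the same bound holds for $\|v\|_\infty^2$. Hence $\|v\|^2\lesssim a\,m\,\|v\|\|w\|$. □

**Lemma 5** *Let $\bar x\in C^2(\overline D)$ and $|f'|\le M$. There is a constant $C_0$, depending only on $D$ and $\|\bar x\|_{C^2}$, such that*

$$\|F'(\bar x+e)-F'(\bar x)\|\le C_0M\,m_{\bar x}(\tau)\qquad\text{for }\|e\|\le\tau\le1.$$

*Proof* Let $f_\tau$ be a standard mollification of $f$ at scale $\tau$, and let $\varphi=f-f_\tau$. Then $|\varphi|\le M\tau$, $|\varphi'|\le2M$, $|f_\tau'|\le M$ and $|f_\tau''|\lesssim M/\tau$. We have

$$\big(F'(\bar x)-F'(\bar x+e)\big)w=K[\varphi'(\bar x+e)w]-K[\varphi'(\bar x)w]+\int_0^1K[f_\tau''(\bar x+\theta e)\,ew]\,d\theta.$$

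Apply Lemma 4 to $\varphi$ in the first two terms. In the last term apply it to $f_\tau'$, and use $\|ew\|\le\tau\|w\|$. □

We shall also need the formula

$$F(y)-F(x)=\int_0^1F'(x+\theta(y-x))(y-x)\,d\theta,\qquad x,y\in E. \tag{9}$$

The corresponding identity for $f$ holds at each $t\in D$ by absolute continuity. Its integrand is a bounded Borel function of $(\theta,t)$, so it holds as a Bochner integral in $L^q$, $d<q<\infty$. Applying $K$ gives (9).

**Theorem 1** *Let $f$ satisfy $(S_r)$, and let $x^*$ be a solution of* (1) *satisfying* (C$\nu$), *where $\nu\in\{1,2\}$. Put*

$$s=r+\nu/2,$$

*and let $J$ be the largest integer less than $s$. There are bounded symmetric $i$-linear operators $A_i:E^i\to E$, $1\le i\le J$, with $A_i=F^{(i)}(x^*)$ for $i\le r$, such that*

$$F^{(j)}(x^*+e)=\sum_{i=j}^J\frac{A_ie^{i-j}}{(i-j)!}+\widetilde O(\|e\|^{s-j}) \tag{10}$$

*for $0\le j\le r$ and $0<\|e\|\le1$. Here $A_0=0$.*

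*Proof* Only the values of $f$ on a bounded interval matter, so we may assume that $f$ has compact support. Let $k=\lfloor r\rfloor$, and let $f^{(-1)}$ be a primitive of $f$. Let $f_\tau$ now denote the mollification by a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k+1$. We take the mollification of $f^{(-1)}$ as the primitive of $f_\tau$.

Put $\tau_l=2^{-l}$, $\varphi_0=f_1$, and $\varphi_l=f_{\tau_l}-f_{\tau_{l-1}}$ for $l\ge1$. Taylor's formula gives the usual bounds

$$|(f-f_\tau)^{(j)}|\lesssim\tau^{r-j}\quad(-1\le j\le k),\qquad |\varphi_l^{(i)}|\lesssim\tau_l^{r-i}\quad(-1\le i\le J+1).$$

Write $T^i_\varphi(x)v_1\cdots v_i=K[\varphi^{(i)}(x)v_1\cdots v_i]$. For $\|x-x^*\|\le\tau_l$, Lemmas 1, 2 and 4 give

$$T^j_{f-f_{\tau_l}}(x)=\widetilde O(\tau_l^{s-j})\quad(0\le j\le k),\qquad T^i_{\varphi_l}(x)=\widetilde O(\tau_l^{s-i})\quad(0\le i\le J+1). \tag{11}$$

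Hence the series $\Theta_i=\sum_lT^i_{\varphi_l}(x^*)$ converges for $i\le J$, and $\Theta_i=T^i_f(x^*)$ for $i\le k$. Set $A_1=I-\Theta_1$, and $A_i=-\Theta_i$ for $i\ge2$.

Let $\varepsilon=\|e\|$, and choose $l_0$ with $\tau_{l_0+1}<\varepsilon\le\tau_{l_0}$. Then

$$T^j_f(x^*+e)-\sum_{i=j}^J\frac{\Theta_ie^{i-j}}{(i-j)!}
=T^j_{f-f_{\tau_{l_0}}}(x^*+e)-\sum_{l>l_0}\sum_{i=j}^J\frac{T^i_{\varphi_l}(x^*)e^{i-j}}{(i-j)!}+\sum_{l\le l_0}R_l,$$

where

$$R_l=\int_0^1\frac{(1-\theta)^{J-j}}{(J-j)!}\,T^{J+1}_{\varphi_l}(x^*+\theta e)\,e^{J+1-j}\,d\theta.$$

By (11), the first term on the right is $\widetilde O(\varepsilon^{s-j})$. So is the second, since $i<s$. For $l\le l_0$, (11) gives $R_l=\varepsilon^{J+1-j}\,\widetilde O(\tau_l^{s-J-1})$. This is $\widetilde O(\varepsilon^{s-j})$, because $s\le J+1$ and $\tau_l\ge\varepsilon$. There are $O(1+|\log\varepsilon|)$ such terms, and (10) follows. □

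## 4 Semilocal convergence of Newton's method

Lemma 5 supplies the continuity of $F'$ that a Kantorovich-type argument needs. In the next theorem the data are taken at the starting point, and $f$ enters the continuity estimate only through its Lipschitz constant.

**Theorem 2** *Let $|f'|\le M$ and $x_0\in C^2(\overline D)$, and let $C_0$ be the constant of Lemma 5 for $\bar x=x_0$. Suppose that $\Gamma_0$ exists and that*

$$\|\Gamma_0\|\le\beta,\qquad\|\Gamma_0F(x_0)\|\le\eta,\qquad0<3\eta\le1,\qquad4C_0M\beta\,m_{x_0}(3\eta)\le1.$$

*Then Newton's iterates are well defined, remain in the ball $\overline{B(x_0,3\eta)}$ of $E$, and converge to a regular solution $x^*$. It is the only solution in this ball, and $\|x_n-x^*\|\le3\eta(2/3)^n$.*

*Proof* By Lemma 5, $\|I-\Gamma_0F'(x)\|\le\frac14$ on the ball. So $F'(x)$ is invertible there, and $\|F'(x)^{-1}F'(x_0)\|\le\frac43$. If $x_n$ and $x_{n+1}$ lie in the ball, (9) gives

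$$\|\Gamma_0F(x_{n+1})\|=\Big\|\int_0^1\Gamma_0\big[F'(x_n-\theta w_n)-F'(x_n)\big]w_n\,d\theta\Big\|\le\tfrac12\|w_n\|.$$

Thus $\|w_{n+1}\|\le\frac23\|w_n\|$. By induction the iterates stay in the ball and converge at the stated rate. The limit is a solution because $F$ is continuous. For $x,y$ in the ball, (9) also gives $\|y-x-\Gamma_0(F(y)-F(x))\|\le\frac14\|y-x\|$, which proves uniqueness. □

If $x_0$ satisfies (C0), the last hypothesis is a smallness condition on $\eta$, by Lemma 2. It places no restriction on the oscillation of $f'$.

**Theorem 3** *Let $f$ be locally Lipschitz and let $x^*$ be a regular solution of* (1) *satisfying* (C0). *In particular, $x^*$ may be any nonconstant regular solution if $g$ is real-analytic. Then for all $x_0$ in a neighbourhood of $x^*$ in $E$, Newton's method is well defined and converges $Q$-superlinearly to $x^*$.*

*Proof* We may assume that $f'$ is bounded. Let $x=x^*+e$ with $\varepsilon=\|e\|$ small. By Lemmas 1, 2 and 5, the inverse $F'(x)^{-1}$ exists and is uniformly bounded. By (9), the next error is

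$$F'(x)^{-1}\int_0^1\big[F'(x)-F'(x^*+\theta e)\big]e\,d\theta.$$

Its norm is $O(m_{x^*}(\varepsilon)\,\varepsilon)=o(\varepsilon)$. The statement on analytic $g$ is Lemma 3. □

Constant solutions must be excluded, as the following adaptation of Kummer's idea [4] shows.

**Example 4.1** Let $\varphi$ be the odd Lipschitz function with $\varphi(16y)=16\varphi(y)$ that equals $1$ on $[1,8]$ and is affine on $[8,16]$. Take $D=(-1,1)$, $b=0$ and $f=-M\varphi$, with $M>0$ and an even version $f'\le0$. Every $F'(x)$ is invertible, and $x^*=0$ is a regular solution.

Put $P(y)=M\big(3\int_0^y\varphi-2y\varphi(y)\big)$, so that $P'(y)=2yf'(y)-f(y)$ almost everywhere. We have $P\le3M$ on $[0,1]$, $P(1)\ge-2M$, and $P'=M$ on $(1,8)$. Hence $P(y)<P(7)$ for $0\le y<7$.

Let $x$ be the even solution of $\frac12x'^2+P(x)=P(7)$ with $x(0)=7$ that decreases strictly for $t>0$. It reaches zero at a time proportional to $M^{-1/2}$, and we choose $M$ so that this time is $1$. Then $-x''=2xf'(x)-f(x)$ almost everywhere, which means that $F(x)=2F'(x)x$. So Newton's method cycles between $x$ and $-x$. The same holds for $16^{-j}x$ for every $j\ge0$.

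## 5 Higher $R$-order convergence

Besides (2) and (3), we consider the one-point method of degree $j\ge1$ given by $x_{n+1}=x_n+h_j$, where

$$h_0=0,\qquad h_{i+1}=\Psi(h_i),\qquad\Psi(h)=-\Gamma_n\Big[F(x_n)+\sum_{l=2}^j\frac{F^{(l)}(x_n)h^l}{l!}\Big]. \tag{12}$$

This is Newton's method for $j=1$ and Chebyshev's method for $j=2$. Its order for smooth operators is at least $j+1$.

Logarithmic factors do not affect the $R$-order.

**Lemma 6** *Let $p>1$ and $0\le\varepsilon_{n+1}\le C\varepsilon_n^p(1+|\log\varepsilon_n|)^c$. If $\varepsilon_0$ is small enough, then $\varepsilon_n\le\varepsilon_0^{p^n/2}$ for all $n$.*

*Proof* We may assume that all $\varepsilon_n$ are positive. The numbers $\ell_n=-\log\varepsilon_n$ increase and satisfy $\ell_{n+1}\ge p\ell_n-c'\log\ell_n$ for some $c'>0$. Put $a=(c'+1)/(p-1)$ and $y_n=\ell_n-a\log\ell_n$. Since $\ell-a\log\ell$ increases for large $\ell$, we get

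$$y_{n+1}\ge py_n+\log\ell_n-a\log p\ge py_n$$

when $\ell_0$ is large. Hence $\ell_n\ge p^ny_0\ge p^n\ell_0/2$. □

**Theorem 4** *Let $f$ satisfy $(S_r)$. Let $x^*$ be a regular solution of* (1) *satisfying* (C$\nu$), *where $\nu\in\{1,2\}$, and put $s=r+\nu/2$. Let*

(a) *$p=\min\{s,j+1\}$ for the method* (12) *of degree $j\le r$;*

(b) *$p=\min\{s,3\}$ for the methods* (2), *with $r\ge2$;*

(c) *$p=\min\{s,3\}+\min\{s-1,3\}$ for the methods* (3), *with $r\ge2$.*

*Then for all $x_0$ in a neighbourhood of $x^*$ in $E$, the iterates are well defined and*

$$\|x_n-x^*\|\le\|x_0-x^*\|^{p^n/2},\qquad n\ge0.$$

*If $r>1$, every sequence of iterates that converges uniformly to $x^*$ enters this neighbourhood, and so has $R$-order at least $p$.*

*Proof* Consider one step from $x=x^*+e$, with $\varepsilon=\|e\|$ small. We drop the index $n$ and call the new error $e_+$. By Theorem 1, $\Gamma=F'(x)^{-1}$ exists and is uniformly bounded near $x^*$, as are the derivatives $F^{(l)}$ with $l\le r$. By Lemma 6, it suffices to prove that $e_+=\widetilde O(\varepsilon^p)$.

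(a) Insert (10) into $\sum_{l=0}^jF^{(l)}(x)(-e)^l/l!$. For $1\le i\le j$, the coefficient of $A_ie^i$ is $(1-1)^i/i!=0$. So the sum is $\widetilde O(\varepsilon^p)$, that is, $\Psi(-e)=-e+\widetilde O(\varepsilon^p)$. On the ball $\|h+e\|\le\varepsilon$, the map $\Psi$ has Lipschitz constant $O(\varepsilon)$. It therefore maps this ball into itself, and

$$\|h_{i+1}+e\|\le C\varepsilon\|h_i+e\|+\widetilde O(\varepsilon^p).$$

Hence $e_+=h_j+e=O(\varepsilon^{j+1})+\widetilde O(\varepsilon^p)$.

(b) Here $s>2$. Put $p_1=\min\{s,3\}$ and $p_2=\min\{s-1,3\}\le p_1$, and set $A_3=0$ if $s\le3$. For $\|v\|\lesssim\varepsilon$ and $l=0,1,2$, formula (10) gives

$$F^{(l)}(x^*+v)=\sum_{i=l}^3\frac{A_iv^{i-l}}{(i-l)!}+\widetilde O(\varepsilon^{p_2+1-l}). \tag{13}$$

In particular $w=e+O(\varepsilon^2)$. Let $u=x$ for (2) and $u=x-\frac12w$ for (3). Put $B=\Gamma F''(u)$, so that $L=Bw$. By (13),

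$$F(x)-F'(x)e+\tfrac12F''(u)e^2=\widetilde O(\varepsilon^{p_1}).$$

Applying $\Gamma$, and using $Be^2=Lw+O(\varepsilon^3)$, we obtain

$$e=w+\tfrac12Lw+\widetilde O(\varepsilon^{p_1}). \tag{14}$$

Since $Lv=-\Gamma K[f''(u)wv]$, we have $\|Lv\|\lesssim\varepsilon\|v\|_\infty$. Therefore $L^2Q(L)w=O(\varepsilon^3)$. The choice $Q(L)=\frac\vartheta2(I-\vartheta L)^{-1}$ proves (b).

(c) The same argument shows that $e_z=z-x^*=\widetilde O(\varepsilon^{p_1})$. Now $u-x^*=\frac12e+O(\varepsilon^2)$, so (13) gives

$$F'(x^*)=F'(x)-F''(u)e+\widetilde O(\varepsilon^{p_2}).$$

Let $S$ be the linear operator $\frac12B(Lw)$, which is $O(\varepsilon^2)$. By (14),

$$\Gamma F'(x^*)=I-L-S+\widetilde O(\varepsilon^{p_2}).$$

The bracket in the second line of (3) is $H=I+L+L^2+S+\delta L^3$. It satisfies $H(I-L-S)=I+O(\varepsilon^3)$. Since $F(z)=F'(x^*)e_z+O(\|e_z\|^2)$, we conclude that

$$e_+=\big(I-H\Gamma F'(x^*)\big)e_z+O(\|e_z\|^2)=\widetilde O(\varepsilon^{p_1+p_2}).$$

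Finally, let $r>1$ and let $x_n\to x^*$ uniformly. Then the $\Gamma_n$ are uniformly bounded on $C(\overline D)$. So the operators $\Gamma_nK=K(I+f'(x_n)\Gamma_nK)$ are uniformly bounded from $L^\infty$ to $E$. For $y=x_n$ or $y=z_n$,

$$y-x^*-\Gamma_nF(y)=\Gamma_nK\big[f(y)-f(x^*)-f'(x_n)(y-x^*)\big].$$

Every other term of $x_{n+1}-x^*$ begins with $\Gamma_nF^{(l)}$ for some $l\ge2$. Hence $x_{n+1}-x^*=\Gamma_nK\phi_n$ with $\|\phi_n\|_\infty\to0$, and $x_n\to x^*$ in $E$. □

Under (C2), the method (12) thus keeps its classical order $j+1$ as soon as the derivatives that it uses are bounded. Also under (C2), the methods (3) have order at least $5+q$ when $f''$ is Hölder continuous with exponent $q\in(0,1]$. In [2] this order requires such a condition on the third derivative.

In the next two examples, the hypothesis on critical points holds automatically.

**Example 5.1** Let $D=(0,1)$ and let $b$ be affine, as in the integral equation of [2]. If $(x^*)'$ and $(x^*)''=-f(x^*)$ vanish at the same point, then $x^*$ is constant, by uniqueness for the initial value problem. So every nonconstant solution satisfies (C1).

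Let $f\in C^2$ and suppose that the hypotheses of [2, Theorem 1] hold in $C[0,1]$. The iterates (3) then converge uniformly to a solution, which is regular by [2, Lemma 7] and the Banach lemma. Unless this solution is constant, the $R$-order is at least $4$.

**Example 5.2** Let $D$ be a ball centred at $0$, with $d\ge2$, $b=0$ and $f(0)\ge0$. Let $x^*$ be a positive solution. It is radial, with negative radial derivative in $D\setminus\{0\}$ [21, 22]. By Hopf's lemma it has no critical point on $\partial D$. Its Hessian at the centre is $-f(x^*(0))I/d$. If $f(x^*(0))$ were zero, the strong maximum principle applied to $x^*(0)-x^*$ would make $x^*$ constant. So (C2) holds.

Newton's method therefore converges locally and $R$-quadratically at every regular positive solution. This includes the nowhere semismooth function (4) with $f'=-\mathbf 1_A$. For that function the solution is unique, positive and regular, because $f$ is nonincreasing and $f(0)>0$.

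## 6 Sharpness of the $R$-orders

We say that $x_n\to x^*$ has *exact order* $p$ if $\big(\log(1/\|x_n-x^*\|_\infty)\big)^{1/n}\to p$.

**Theorem 5** *Let $D$ be the unit ball of $\mathbb R^d$. In each case below there are $f$ satisfying $(S_\rho)$ and a real-analytic $b$ with the following properties. The function $x^*=b$ is a regular solution of* (1), *and for every small constant $h>0$ the iterates starting at $x^*+h$ converge to $x^*$ with exact order $p$.*

(a) *For Newton's method with $\rho>1$, and for the methods* (2) *with $\rho>2$: $x^*=1-|t|^N$, where $N\ge2$ is any even integer, and $p=\rho+\min\{d,2\}/N$.*

(b) *For the methods* (3) *with $\rho>2$, where $\rho\ne5/2$ if $d=1$: all critical points of $x^*$ are nondegenerate, and $p=2\rho-1+\min\{d,2\}$.*

*Proof* Let $q$ be a homogeneous polynomial of degree $N$ that is positive away from $0$. In (a) we take $q=|t|^N$, and in (b) we take $N=2$. Put

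$$x^*=b=1-q,\qquad\chi(y)=y_+^\rho,\qquad f(y)=\chi(y-1).$$

Then $F(x^*)=0$ and $F'(x^*)=I$. Two cases will need a small change in these choices.

*Step 1: localization.* For small $h>0$ put $\lambda=h^{1/N}$. Call $e\in C^1(\overline D)$ *$h$-admissible* if

$$e(0)=h,\qquad\|\nabla e\|_\infty\le\frac h{\lambda\log(1/h)}.$$

The constant $h$ is $h$-admissible. All estimates below are uniform over admissible $e$ as $h\to0$.

In the variable $\xi=t/\lambda$ we have $x^*=1-hq(\xi)$ and $|e-h|\le h|\xi|/\log(1/h)$. Fix $R$ such that $q(\xi)\ge2+|\xi|$ for $|\xi|\ge R$, and let $U=\{|t|\le R\lambda\}$. Then $x^*+\theta e\le1-h$ outside $U$, for $0\le\theta\le1$. Also $e=h(1+o(1))$ on $U$, and $\|e\|_\infty\lesssim h/\lambda$.

Let $\kappa$ be $\lambda$, $\lambda^2\log(1/\lambda)$ or $\lambda^2$, according as $d=1$, $d=2$ or $d\ge3$. Write $\mathcal K(a)$ for any function $K\phi$ with $\phi$ supported in $U$ and $\|\phi\|_\infty\lesssim a$. Near the centre of the ball, $G$ is the fundamental solution plus a smooth function. Together with (5), this gives

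$$\|\mathcal K(a)\|_\infty\lesssim\kappa a,\qquad\|\nabla\mathcal K(a)\|_\infty\lesssim\lambda a. \tag{15}$$

It also gives, for continuous $\phi$ supported in $|\xi|\le R$,

$$K[\phi(\cdot/\lambda)](\lambda\xi)=\kappa\big(\mathcal N\phi(\xi)+o(1)\big)\qquad\text{uniformly for }|\xi|\le R. \tag{16}$$

Here $\mathcal N\phi$ is the Newtonian potential of $\phi$ if $d\ge3$. If $d\le2$, it is a fixed positive multiple of the constant $\int\phi$.

*Step 2: one iteration.* Let $x=x^*+e$, $\mu=h^{\rho-1}\kappa$ and $|v|_U=\sup_U|v|$. The Neumann series gives

$$\Gamma v=v+K[f'(x)v]+\mathcal K(\mu h^{\rho-1}|v|_U).$$

Hence the error after a Newton step is

$$e-w=K[f(x)-f'(x)e]+\mathcal K(\mu h^\rho). \tag{17}$$

In particular $\|e-w\|_\infty\lesssim\mu h=o(h)$.

Now let $\rho>2$, and let $u=x$ for (2) and $u=x-\frac12w$ for (3). In both cases $f''(u)$ is supported in $U$, and

$$Lv=-K[f''(u)ev]+\mathcal K(\mu h^{\rho-1}|v|_U).$$

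Also $L^2Q(L)w=\mathcal K(\mu h^\rho/\lambda)$, and $\mu/\lambda\to0$. Let $e_z$ be the error after (2), or after the first line of (3). Then

$$e_z=K\big[f(x)-f'(x)e+\tfrac12f''(u)e^2\big]+\mathcal K(o(h^\rho)). \tag{18}$$

For the second line of (3), the same estimates give

$$H\Gamma v=v+K\big[(f'(x)-f''(u)e)v\big]+\mathcal K(\mu h^{\rho-1}|v|_U).$$

Since $\|e_z\|_\infty\lesssim\mu h$, we have $F(z)=e_z+\mathcal K((\mu h)^\rho)$. So the error after a full step of (3) is

$$e_+=K\big[(f''(u)e-f'(x))e_z\big]+\mathcal K(o(\mu h^\rho)). \tag{19}$$

Define

$$\begin{aligned}
\alpha_1(\theta)&=\chi(1-\theta)-\chi'(1-\theta),&\alpha_2(\theta)&=\alpha_1(\theta)+\tfrac12\chi''(1-\theta),\\
\alpha_3(\theta)&=\alpha_1(\theta)+\tfrac12\chi''(\tfrac12-\theta),&\alpha_4(\theta)&=\chi''(\tfrac12-\theta)-\chi'(1-\theta).
\end{aligned}$$

By (16)–(19) and the homogeneity of $\chi$, the new error $e_+$ of each method satisfies

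$$e_+=\mathcal K(a),\qquad e_+(0)=\kappa a\,(c_*+o(1)), \tag{20}$$

with the following values:

- for Newton's method, $a=h^\rho$ and $c_*=\mathcal N(\alpha_1\circ q)(0)$;
- for (2), $a=h^\rho$ and $c_*=\mathcal N(\alpha_2\circ q)(0)$;
- for (3), $a=\mu h^\rho$ and $c_*=\mathcal N\big[(\alpha_4\circ q)\,\mathcal N(\alpha_3\circ q)\big](0)$.

Suppose that $c_*>0$. Then $h_+=e_+(0)$ is positive and equals $h^{p+o(1)}$. By (15), $\|e_+\|_\infty\lesssim h_+$ and $\|\nabla e_+\|_\infty\lesssim h_+/\lambda$. Since $p>1$, we have $h_+^{1/N}\log(1/h_+)=o(\lambda)$. So $e_+$ is $h_+$-admissible when $h$ is small. Induction then gives convergence with exact order $p$.

*Step 3: the sign of $c_*$.* Put $\gamma=\min\{d,2\}/N$ and $s=\rho+\gamma$. In polar coordinates, $\mathcal N(\alpha_i\circ q)(0)$ is a positive multiple of $\int_0^\infty\alpha_i(\theta)\theta^{\gamma-1}d\theta$. For $y>0$ we have

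$$\int_0^\infty\chi(y-\theta)\theta^{\gamma-1}d\theta=c\,y^s,\qquad c>0.$$

Differentiating in $y$, we find that the four integrals are $c$ times

$$I_1=1-s,\quad I_2=\tfrac12(s-1)(s-2),\quad I_3=(s-1)(s2^{1-s}-1),\quad I_4=s\big((s-1)2^{2-s}-1\big).$$

For (2) we have $I_2>0$. For Newton's method we replace $f$ by $-f$, which changes the sign of $c_*$ and makes it positive. This proves (a).

The function $y2^{1-y}$ is greater than $1$ on $(1,2)$ and less than $1$ for $y>2$. Hence $I_3<0$ for $s>2$, while $I_4>0$ for $2<s<3$ and $I_4<0$ for $s>3$. If $d\le2$, then $c_*$ is a positive multiple of $I_3I_4$. This proves (b) for $d=2$, and for $d=1$ with $\rho>5/2$.

*Step 4: the methods* (3) *for $d\ge3$.* Write $\xi=(\xi',\xi'')\in\mathbb R^2\times\mathbb R^{d-2}$, and take $q=|\xi'|^2+\Lambda^{-2}|\xi''|^2$. Let $\phi$ be continuous and supported in the unit ball, and put $\phi_\Lambda(\xi)=\phi(\xi',\xi''/\Lambda)$. For $|\xi'|,|v|\le1$, the potential $\mathcal N\phi_\Lambda(\xi',\Lambda v)$ is a fixed positive multiple of

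$$\int_{\mathbb R^2}\int_{\mathbb R^{d-2}}\phi(\zeta,v+y/\Lambda)\big(|\xi'-\zeta|^2+|y|^2\big)^{(2-d)/2}dy\,d\zeta.$$

The region $|y|\le1$ contributes $O(1)$. The region $\Lambda/\log\Lambda\le|y|\le2\Lambda$ contributes $O(\log\log\Lambda)$, and the integrand vanishes for larger $|y|$. In between, the kernel is $|y|^{2-d}+O(|y|^{-d})$ and $y/\Lambda\to0$. Hence, uniformly as $\Lambda\to\infty$,

$$\frac{\mathcal N\phi_\Lambda(\xi',\Lambda v)}{\log\Lambda}\to c_d\int_{\mathbb R^2}\phi(\zeta,v)\,d\zeta,\qquad c_d>0.$$

The left side is also bounded by $C\|\phi\|_\infty$. Applying this twice, we get

$$\frac{c_*}{(c_d\log\Lambda)^2}\to\int_{\mathbb R^2}\alpha_3(|\zeta|^2)\,d\zeta\int_{\mathbb R^2}\alpha_4(|\zeta|^2)\,d\zeta.$$

The limit is positive by the case $d=2$. So $c_*>0$ for a large fixed $\Lambda$.

*Step 5: the methods* (3) *for $d=1$ and $2<\rho<5/2$.* Here $c_*<0$, so the error changes sign, and we use two critical points. Take $x^*=b=\sin\pi t$ and $f(y)=\operatorname{sign}(y)\,\chi(|y|-1)$. Centre Steps 1 and 2 at $t_0=\frac12$, where $x^*=1-h(\pi^2\xi^2/2+o(1))$ on $U$. The localization still holds because $1-x^*\gtrsim|t-t_0|^2$ on $D$.

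Add the requirement $e(-t_0)\ge h$ to admissibility. Since $1+x^*\gtrsim|t+t_0|^2$, the functions $x$ and $u$ then stay above $-1$. Only the estimate of $K[f(z)]$ changes. This term is $O((\mu h)^\rho)=o(\kappa\mu h^\rho)$ in $C^1(\overline D)$, so it is still negligible. By (19) and the continuity of $G$,

$$e_+(t)=-\kappa\mu h^\rho\big(c\,G(t,t_0)+o(1)\big),\qquad\|e_+'\|_\infty\lesssim\kappa\mu h^\rho,$$

uniformly in $t$, with $c>0$. Since $G(t_0,t_0)=3G(-t_0,t_0)$, the function $-e_+(-t)$ is $h_+$-admissible, with $h_+=-e_+(-t_0)=h^{2\rho+o(1)}$.

The equation is invariant under $x(t)\mapsto-x(-t)$, and we used no property of $Q$ except its bound. So the induction continues, with the two critical points alternating. □

A function satisfying $(S_\rho)$ also satisfies $(S_r)$ for $1\le r\le\rho$. Take $N=2$ and let $\rho\downarrow r$. It follows that the orders in Theorem 4 cannot be increased for Newton's method when $s\le2$, or for (2) and (3) when $s\le3$. This holds under (C1) for $d=1$, and under (C2) for every $d\ge2$. It covers all six values under (C1) and (C2) in the table of Section 1. We do not claim that part (c) of Theorem 4 is sharp for $3<s<4$.

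Finally, letting $\rho\downarrow1$ and $N\to\infty$ in Theorem 5(a) shows that the superlinear convergence in Theorem 3 cannot be replaced by any fixed order greater than one.
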